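# On Which Graphs Is Pseudolikelihood Bahadur Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-spin Curie–Weiss model, the maximum pseudolikelihood estimator has the same Bahadur slope as the maximum likelihood estimator at every null and alternative above the estimation threshold. We ask which other graphs share this property, among all graph sequences whose maximum and average degrees are comparable. It holds for complete multipartite graphs with equal parts, and for disjoint unions of copies of $K_2$, of $K_3$ or of $K_4$. Up to isolated vertices and a vanishing fraction of the edges, there are no other examples. On dense graphs with a connected limit, efficiency on some open set of parameters is equivalent to the absence of degree correlations. We also find the exact slope on the Erdős–Rényi graph $G(n,\alpha_n)$, where efficiency holds everywhere exactly when $\lim n(1-\alpha_n)\le 1.4287\ldots$

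## 1. Introduction

The Ising model is the basic model for dependent binary observations on a network. Let $G_n$ be a simple graph on $[n]$ with adjacency matrix $A$, maximum degree $\Delta=\Delta_n$ and $e_n$ edges. Put $J=A/\Delta$ and $H(x)=x^\top Jx$. We observe one sample $X$ from
$$\mathbb P_\beta(x)=\frac{e^{\beta H(x)}}{2^nZ_n(\beta)},\qquad x\in\{-1,1\}^n. \tag{1}$$

The maximum likelihood (ML) estimator of $\beta$ involves $Z_n$. Besag's maximum pseudolikelihood (MPL) estimator [3] does not. With local fields $m=Jx$ and $\psi_t(h)=h\tanh(2th)$, it is given by
$$\hat\beta_{\rm MPL}=\inf\{t\ge0:S_t(X)\le0\},\qquad S_t(x)=H(x)-\sum_i\psi_t(m_i).$$
Several results suggest that little is lost by using it.

1. It is $\sqrt n$-consistent whenever $\log Z_n(\beta)$ has order $n$ [5]. Rates in other regimes are found in [4].
2. On dense regular graphs with a spectral gap, it has the same normal limit as the ML estimator at low temperature [22]. Central limit theorems for wider classes appear in [8].
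3. Mukherjee, Son, Ghosh and Mukherjee [18] proved that the two estimators have equal Bahadur slopes everywhere above the threshold in the 2-spin Curie–Weiss model. For interactions of order $p\ge3$, they found a loss of efficiency at nulls below $\log2$.

The last statement concerns the whole exponential tail of the estimator. Suppose that we test $\beta_0$ against larger values. The $p$-value of a statistic $\hat\beta$ is $L_n=\mathbb P_{\beta_0}(\hat\beta\ge u)|_{u=\hat\beta(X)}$. The statistic has (weak) *Bahadur slope* $c$ at $\beta$ if $n^{-1}\log L_n\to-c/2$ in $\mathbb P_\beta$-probability [1]. Significance at a small level $\delta$ then takes about $2\log(1/\delta)/c$ vertices.

In this paper we ask: *on which graphs do the two slopes agree everywhere above the threshold?* It is conjectured in [18] that the Curie–Weiss conclusions persist on dense block models. We show that the graphs with this property form a short list.

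The closest earlier work is [18]. On lattices, large deviations of these estimators were studied in [6], and their variances were compared in [13]. The recent efficiency results in [8, 17, 22] concern fluctuations and local alternatives. In particular, [22] shows that the non-leading eigenvalues of the graph affect the local power of the MPL test at the critical point.

Sections 2 and 3 contain the results, and Section 4 gives numerical values. The proofs are in Section 5, followed by a discussion in Section 6. Technical lemmas are proved in the appendices.

### 1.1. Our Contributions

1. We classify the graph sequences, sparse or dense, on which the MPL estimator is efficient everywhere (Theorem 1).
2. For bounded degrees, we show that efficiency at a single pair of parameters already forces the graph onto the list (Theorem 2).
3. For dense graphs, we characterize efficiency on an open set of parameters (Theorem 3). This disproves the 2-spin case of the block model conjecture.
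4. We compute the slope on Erdős–Rényi graphs (Theorem 4), correcting the 2-spin case of [18, Theorem 6].

We treat only pairwise interactions. Also, the classification describes a dense graph only up to $o(n^2)$ edges, and Theorem 4 shows that so few edges can matter.

## 2. Theoretical Results for General Graphs

We assume throughout that
$$F(\beta)=\lim_n n^{-1}\log Z_n(\beta)\ \text{ exists for all }\beta\ge0,\qquad \liminf_n\frac{e_n}{n\Delta_n}>0. \tag{2}$$
The first condition always holds along a subsequence. Given the first, the second says only that $F\not\equiv0$.

The threshold is $\beta^*=\sup\{\beta:F(\beta)=0\}$. Let $\mathcal D$ be the set of $\beta>\beta^*$ at which the convex function $F$ is differentiable. For $\beta\in\mathcal D$ and $0\le\beta_0<\beta$, put
$$\ell(\beta_0,\beta)=F(\beta)-(\beta-\beta_0)F'(\beta).$$
The ML estimator has slope $c_{\rm ML}=2(F(\beta_0)-\ell(\beta_0,\beta))$, which is the largest possible (Lemma 1).

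We call the MPL estimator *efficient at* $(\beta_0,\beta)$ if it has this slope too. We call it *fully efficient* if this holds for all $\beta\in\mathcal D$ and $\beta_0\in(\beta^*,\beta)$.

Let $\mathcal K_1$ be the class of graphs whose non-trivial components are all copies of the same $K_r$, with $r\in\{2,3,4\}$. Let $\mathcal K_2$ be the class of graphs whose non-isolated vertices form a complete multipartite graph with equal parts. Complete graphs belong to $\mathcal K_2$.

**Theorem 1.**

1. *If $G_n\in\mathcal K_1\cup\mathcal K_2$ for all $n$, the MPL estimator is fully efficient.*
2. *If the MPL estimator is fully efficient, then $G_n$ can be turned into a member of $\mathcal K_1\cup\mathcal K_2$ by adding and deleting $o(e_n)$ edges.*

The proof, in Section 5.4, uses the two finer results below.

### 2.1. The Bounded Degree Case

**Theorem 2.** *If $\sup_n\Delta_n<\infty$, the following are equivalent.*

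1. *The MPL estimator is efficient at some pair $(\beta_0,\beta)$.*
2. *It is fully efficient.*
3. *$G_n$ differs from a member of $\mathcal K_1$ in $o(n)$ edges.*

This is proved in Section 5.2. For example, pseudolikelihood loses nothing on disjoint copies of $K_4$, but is inefficient at every pair of parameters on disjoint copies of $K_5$.

### 2.2. The Dense Case

We use the theory of graphons from [15]. For a graphon $W\ne0$, let $d(x)=\int W(x,y)\,dy$ and $\Omega_+=\{d>0\}$. Call $W$ *connected* if $\Omega_+$ cannot be split into two sets of positive measure between which $W$ vanishes. Call $W$ *neutral* if
$$\int W(\cdot,y)\,g(d(y))\,dy\ \text{ is a multiple of } d\ \text{ for every bounded Borel } g.$$
This means that the degree of a random neighbour of $x$ has a law that does not depend on $x$. Regular graphons and rank-one graphons are neutral.

**Theorem 3.** *Suppose that $G_n$ converges to a connected graphon $W\neq0$ and that $\Delta_n/n$ converges. Then $\mathcal D=(\beta^*,\infty)$, and the following hold.*

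1. *If $W$ is neutral, then for every $\beta>\beta^*$ the MPL estimator is efficient at $(\beta_0,\beta)$ for all $\beta_0<\beta$ close enough to $\beta$.*
2. *Otherwise there is a set $\mathcal E$, with no accumulation point in $(\beta^*,\infty)$, such that for $\beta\in\mathcal D\setminus\mathcal E$ it is efficient at no $\beta_0\in[0,\beta)$.*

The proof is in Section 5.3.

**Remark 1.** A two-block model with edge probabilities $q_{11},q_{22}$ and $q_{12}>0$ is neutral exactly when its two expected degrees agree or $q_{11}q_{22}=q_{12}^2$. So on a generic two-block model, the MPL estimator is inefficient at almost every pair of parameters.

## 3. Theoretical Results for the Erdős–Rényi Ising Model

Write
$$I(u)=\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\},\qquad\varphi_\beta(u)=\beta u^2-I(u).$$
For $\beta>1/2$, let $u_\beta$ be the positive solution of $u=\tanh(2\beta u)$, which maximizes $\varphi_\beta$. Define
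$$\kappa(\nu)=\tfrac\nu2\,I(1/\nu)\quad(1\le\nu<\infty),\qquad\kappa(\infty)=0,\qquad\kappa(\nu)=\tfrac12\log2\quad(\nu<1).$$

**Theorem 4.** *Let $G_n\sim G(n,\alpha_n)$, where $n\alpha_n/\log n\to\infty$ and $n(1-\alpha_n)\to\nu\in[0,\infty]$. For $\beta>\beta_0>1/2$, with convergence in probability over the graph and the sample, the slopes are*
$$c_{\rm ML}=2\big[\varphi_{\beta_0}(u_{\beta_0})-\varphi_{\beta_0}(u_\beta)\big],\qquad c_{\rm MPL}=2\big[\varphi_{\beta_0}(u_{\beta_0})-\max\{\varphi_{\beta_0}(u_\beta),-\kappa(\nu)\}\big].$$
*They agree for all $\beta>\beta_0$ if and only if $\beta_0\ge\log2-\kappa(\nu)$. They agree for all pairs if and only if $\nu\le\nu_*$, where $\nu_*\approx1.4287$ solves $\nu I(1/\nu)=2\log2-1$.*

This is proved in Section 5.5. Thus the window below $\log2$, found in [18] for $p\ge3$, is already present for $p=2$ on $G(n,1/2)$.

**Remark 2.** Theorem 6 in the arXiv version of [18] asserts the Curie–Weiss slopes for directed Erdős–Rényi graphs. For fixed $\alpha\in(0,1)$, our proof for $\nu=\infty$ applies unchanged to the off-diagonal part of $(A+A^\top)/2$, which defines that model. So the assertion fails for $p=2$ when $\varphi_{\beta_0}(u_\beta)<0$. The argument in [18] divides by a power of $\bar X$ in an inequality known only up to $o(1)$, which is not valid near $\bar X=0$.

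**Remark 3.** The breakpoint $\nu=1$ is also where the modularity of $G(n,1-\nu/n)$ becomes positive, as shown by McDiarmid and Skerman [16]. Their question concerns the existence of a sparse cut. The rate $\kappa(\nu)$ measures how many sparse bisections there are.

### 3.1. Sketch of Proofs of the Main Results

The estimator is inefficient when the null can produce a positive score $S_\beta$ more cheaply than by imitating $\mathbb P_\beta$. We use two mechanisms.

The first perturbs $\mathbb P_\beta$ so that the score rises while $H$ falls. It gives the necessary conditions in Theorems 2 and 3.

The second produces a positive score from weak local fields. For diverging degrees, ruling this out forces the limiting adjacency operator to have only one positive eigenvalue. It also forces the small eigenvalues of $J$ to carry a negligible part of $\operatorname{tr}J^2$. Together these imply that the graph is dense and nearly complete multipartite. Theorem 3 then makes the parts equal.

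## 4. Numerical Results

The table evaluates Theorem 4 at $\beta_0=0.55$, $\beta=0.9$ and $\delta=0.01$. The asymptotic sample size for the ML test is $62$ in every column.

| $\nu$ | $\le2$ | $5$ | $10$ | $50$ | $\infty$ |
|---|---|---|---|---|---|
| $c_{\rm MPL}/c_{\rm ML}$ | 1 | 0.77 | 0.43 | 0.16 | 0.09 |
| $2\log(1/\delta)/c_{\rm MPL}$ | 62 | 81 | 145 | 394 | 688 |

## 5. Proofs of the Main Results

Efficiency passes to subsequences. Each conclusion of Theorems 1 and 2 holds if every subsequence has a further subsequence along which it holds. We therefore pass to subsequences freely.

### 5.1. A Criterion for Efficiency

For $t\geq0$ we have $\{\hat\beta_{\rm MPL}>t\}=\{S_t>0\}$. Define
$$R_n(\beta_0,t)=n^{-1}\log\mathbb E_0\big[e^{\beta_0H};\,S_t>0\big],\qquad R=\limsup_nR_n.$$
Since $S_t>0$ implies $H>0$, these are nondecreasing in $\beta_0$.

**Lemma 1.** *Let $\beta\in\mathcal D$ and $0\le\beta_0<\beta$.*

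1. *In $\mathbb P_\beta$-probability, $H/n\to F'(\beta)$, $S_\beta/n\to0$ and $\hat\beta_{\rm MPL}\to\beta$. The ML estimator has slope $2(F(\beta_0)-\ell(\beta_0,\beta))$, and no statistic has a larger slope.*
2. *Efficiency at $(\beta_0,\beta)$ implies $R(\beta_0,t)\le\ell(\beta_0,\beta)$ for all $t>\beta$.*
3. *If $\lim_{t\uparrow\beta}R(\beta_0,t)\le\ell(\beta_0,\beta)$, then efficiency holds at $(\beta_0,\beta)$.*

The proof is in Appendix A. We will also use the entropy inequality
$$\log\mathbb P(E)\ge-\big(D(\mathbb Q\|\mathbb P)+\log2\big)/\mathbb Q(E). \tag{3}$$

### 5.2. Proof of Theorem 2

We may assume that $\Delta$ is constant. Clearly (2) implies (1).

**(3) implies (2).** We may assume that $r$ is constant and that the number of cliques divided by $n$ converges. If we keep the scaling $\Delta$, editing $o(n)$ edges changes $H$ and $S_t$ by $o(n)$, uniformly in $x$.

On a copy of $K_r$ with $r\le4$, the quantity $m_i^2$ takes at most two values, so $\psi_t(m_i)$ is affine in $m_i^2$. On each copy $A^2=(r-2)A+(r-1)\mathrm{Id}$, so $\sum_i m_i^2$ is affine in $H$. Since $\mathbb E_tS_t=0$, on the union of cliques we obtain
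$$S_t=a(t)(H-\mathbb E_tH),$$
with $a(t)$ independent of $n$. Moreover $a(t)>0$, because $\operatorname{Cov}_t(H,S_t)=-\mathbb E_t\partial_tS_t>0$.

Thus on $G_n$, the event $S_t>0$ forces $H\ge nF'(t)-o(n)$. Here $F$ is a multiple of the log-partition function of one clique, so it is smooth. For $t>\beta_0$, writing $e^{\beta_0H}=e^{tH}e^{-(t-\beta_0)H}$ gives $R(\beta_0,t)\le\ell(\beta_0,t)$. Lemma 1(3) applies.

**(1) implies (3).** Flipping $x_i$ changes $(S_\beta,H)$ by a vector that depends only on the spins in the ball $B_i$ of radius 2 about $i$. These vectors belong to a finite set independent of $n$. Along a subsequence, each of them is either attainable at only $o(n)$ vertices, or is *frequent*, meaning attainable at $\Omega(n)$ vertices. The set of frequent vectors is closed under negation.

We claim that the frequent vectors lie on one line through the origin. Otherwise there are frequent $w_1,w_2$ and $a_1,a_2\ge0$ with $a_1w_1+a_2w_2=(1,-1)$.

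Greedily choose disjoint sets $U_1,U_2$ of size $\Omega(n)$, with all vertices of $U=U_1\cup U_2$ at mutual distance at least 5, such that each $i\in U_k$ has a pattern $\pi_i$ on $B_i$ at which its flip produces $w_k$. Call $i$ *ready* if $X\sim\mathbb P_\beta$ agrees with $\pi_i$ on $B_i\setminus\{i\}$.

The balls are disjoint, and all single-spin conditional probabilities are bounded away from 0 and 1. So for some $c>0$, with high probability each $U_k$ contains $N=\lfloor cn\rfloor$ ready vertices. This event depends only on $X_{U^c}$, and the spins in $U$ are independent given $X_{U^c}$.

On this event, modify the first $N$ ready vertices of each $U_k$ independently. If $X_i=\pi_i(i)$, flip it with probability $\varepsilon a_k/\mathbb P_\beta(X_i=\pi_i(i)\mid X_{U^c})$. This shifts the conditional probability of the spin by $\varepsilon a_k$, so the resulting law $\mathbb Q$ satisfies $D(\mathbb Q\|\mathbb P_\beta)\le C\varepsilon^2n$.

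The effects of the flips add, and their total is $\varepsilon N(1,-1)+o_P(n)$. Hence
$$E=\{S_\beta\ge\varepsilon N/2,\ H\le nF'(\beta)-\varepsilon N/2\}$$
satisfies $\mathbb Q(E)\to1$. By (3), $\mathbb P_\beta(E)\ge e^{-C\varepsilon^2n-o(n)}$.

Since $|\partial_tS_t|\le2n$, we have $E\subset\{S_t>0\}$ for some fixed $t>\beta$. Changing measure from $\mathbb P_\beta$ gives
$$R(\beta_0,t)\ge\ell(\beta_0,\beta)+(\beta-\beta_0)c\varepsilon/2-C\varepsilon^2.$$
For small $\varepsilon$ this contradicts Lemma 1(2), proving the claim.

Every non-isolated vertex has a flip that changes $H$, so some frequent vector has nonzero second coordinate. Hence there is $\zeta\in\mathbb R$ such that
$$\Gamma(x)=\sum_j\psi_\beta(m_j)-\zeta H(x)$$
does not depend on $x_i$, for all but $o(n)$ vertices $i$. Call these vertices *good*. A Fourier coefficient $\mathbb E_0[\Gamma\prod_{j\in V}x_j]$ vanishes whenever $V$ contains a good vertex.

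Let $s=x_1+\dots+x_d$ and $a_{d,k}=\mathbb E_0[\psi_\beta(s/\Delta)x_1\cdots x_k]$. For $d\ge2$,
$$d(d-1)a_{d,2}=\operatorname{Cov}_0(\psi_\beta(s/\Delta),s^2)>0,$$
because both functions increase strictly with $|s|$.

If $j$ is at distance exactly 2 from $i$, the coefficient of $x_ix_j$ in $\Gamma$ is a nonempty sum of such positive terms. So a good vertex is adjacent to every other vertex of its component. It follows that all but $o(n)$ vertices lie in components containing only good vertices, and these components are cliques.

Consider such a clique $K_{d+1}$, with $d\ge1$. For $3\le k\le d$, the coefficient of a $k$-subset is $(d+1-k)a_{d,k}$, so $a_{d,k}=0$. Hence $\psi_\beta(s/\Delta)$ is affine in $s^2$. But
$$\sqrt y\tanh\sqrt y=\sum_{k\ge1}\frac{2y}{y+(k-\frac12)^2\pi^2}$$
is strictly concave in $y$. So $s^2$ takes at most two values, that is, $d\le3$.

Finally, the coefficient of an edge gives $2\zeta=\Delta(d-1)a_{d,2}$, read as $0$ when $d=1$. With $\gamma=2\beta/\Delta$, the values for $d=1,2,3$ are
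$$0\ <\ \tanh2\gamma\ <\ \tfrac12(3\tanh3\gamma-\tanh\gamma).$$
So only one clique size occurs. ∎

### 5.3. Proof of Theorem 3

When $\Delta_n\to\infty$, we represent the limit of $J$ by an operator $T$ in one of two ways.

* **Graphon limit.** If $G_n\to W\ne0$ and $\Delta_n/n\to\delta_0$, relabel the vertices so that the convergence is in cut norm. Let $T$ have kernel $W/\delta_0$.
* **Ultraproduct.** In general, fix a free ultrafilter $\omega$. The ultraproduct of the sets $[n]$ is a probability space [10]. Its bounded measurable functions are, up to null sets, the limits $[f_n]$ of uniformly bounded vectors $f_n\in\mathbb R^n$, and $\int[f_n]=\lim_\omega n^{-1}\sum_if_n(i)$. Put $T[f_n]=[Jf_n]$.

In both cases $T$ extends to a nonzero self-adjoint contraction of $L^2$. It preserves positivity and satisfies $T1\le1$. In particular, $\lambda=\|T\|$ is the top of its spectrum. For $f$ in $\mathcal F=\{f:|f|\le1\}$, define
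$$\Phi_\beta(f)=\beta\langle f,Tf\rangle-\int I(f),\qquad s_t(f)=\langle f,Tf\rangle-\int\psi_t(Tf).$$

**Lemma 2.** *Parts (1) and (2) hold for both operators, and (3) holds for the graphon limit.*

1. *$F(\beta)=\max_{\mathcal F}\Phi_\beta$ and $\beta^*=1/(2\lambda)$. Every maximizer solves $f=\tanh(2\beta Tf)$. If $\beta\in\mathcal D$, it also satisfies $\Phi_{\beta_0}(f)=\ell(\beta_0,\beta)$.*
2. *If $s_t(f)>0$, then $R(\beta_0,t)\ge\Phi_{\beta_0}(f)$.*
3. *For $\Lambda\ge0$, we have $R(\beta_0,t)\le\max_{\mathcal F}(\Phi_{\beta_0}+\Lambda s_t)$.*

**Lemma 3.** *Let $W$ be connected and $\beta>\beta^*$.*

1. *The equation $f=\tanh(2\beta Tf)$ has exactly one nonzero solution $f_\beta\ge0$. It is positive on $\Omega_+$, and the maximizers of $\Phi_\beta$ are $\pm f_\beta$.*
2. *The operator $Kg=2\beta T((1-f_\beta^2)g)$ has spectral radius less than 1.*
3. *The map $\beta\mapsto\theta_\beta=2\beta Tf_\beta\in L^\infty$ is real analytic, with $\beta\theta_\beta'=(\mathrm{Id}-K)^{-1}\theta_\beta$.*
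4. *For some $c_\beta>0$, we have $\Phi_\beta(g)\le F(\beta)-c_\beta\min_\pm\|g\mp f_\beta\|_2^2$ on $\mathcal F$.*

These lemmas are proved in Appendices A and B. They show that $F(\beta)=\Phi_\beta(f_\beta)$ is smooth above $\beta^*$.

Write $f=f_\beta$ and $h=Tf$. Then $s_\beta(f)=0$, and $\psi_\beta'(h)=f+2\beta(1-f^2)h$. So the gradients at $f$ are
$$\nabla\Phi_{\beta_0}=-2(\beta-\beta_0)h,\qquad\nabla s_\beta=h-Kh. \tag{4}$$

**Part (2).** Let $\mathcal E$ be the set of $\beta$ for which $Kh$ is a multiple of $h$. If $\beta\notin\mathcal E$, the two gradients are linearly independent. Some bounded $g$ in their span has positive inner product with both.

Since $\|f\|_\infty\le\tanh2\beta<1$, the function $f+\varepsilon g$ lies in $\mathcal F$ for small $\varepsilon>0$. It has $\Phi_{\beta_0}>\ell(\beta_0,\beta)$, and $s_t>0$ for some $t>\beta$. Lemmas 2(2) and 1(2) rule out efficiency.

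It remains to show that $W$ is neutral if $\mathcal E$ has an accumulation point in $(\beta^*,\infty)$. By Lemma 3(3), $\mathcal E$ is the zero set of the analytic function
$$\|\theta_\beta\|_2^2\|\theta'_\beta\|_2^2-\langle\theta_\beta,\theta_\beta'\rangle^2.$$
This function then vanishes identically. Hence $\theta_\beta=a(\beta)v$ for a fixed bounded $v$ that is positive on $\Omega_+$. The function $a$ is not constant, since $\theta_\beta'\ne0$.

So $T\tanh(av)\in\mathbb Rv$ for all $a$ in an interval, and by analyticity for all real $a$. Every odd Taylor coefficient of $\tanh$ is nonzero, so $T(v^{2k+1})\in\mathbb Rv$ for all $k\ge0$.

Odd polynomials in $v$ are dense among the square integrable functions of $v$ on $\Omega_+$. Therefore $T(g\circ v)\in\mathbb Rv$ for every bounded Borel $g$. Taking $g=1$ shows that $d$ is a positive multiple of $v$. Thus $W$ is neutral.

**Part (1).** By neutrality $d$ is an eigenfunction of $T$. It is positive on $\Omega_+$, so its eigenvalue is $\lambda$ by the Schur test. Also $2\beta T\tanh(ad)=\chi(a)d$, where $\chi$ is bounded and continuous, $\chi(0)=0$ and $\chi'(0)=2\beta\lambda>1$.

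So $\chi$ has a positive fixed point $a$, and $f=\tanh(ad)$ by Lemma 3(1). Neutrality now gives $Kh=\rho h$, and $\rho<1$ by Lemma 3(2).

By (4), the even functional
$$\Psi(g)=\frac{2s_\beta(g)}{1-\rho}-\langle g,Tg\rangle$$
has zero gradient at $\pm f$. Since $\psi_\beta''$ is bounded, $\Psi(g)\le\Psi(f)+C\min_\pm\|g\mp f\|_2^2$.

Take $\Lambda=2(\beta-\beta_0)/(1-\rho)$, so that
$$\Phi_{\beta_0}+\Lambda s_\beta=\Phi_\beta+(\beta-\beta_0)\Psi.$$
If $C(\beta-\beta_0)\le c_\beta$, Lemma 3(4) shows that this is maximal at $f$, where it equals $\ell(\beta_0,\beta)$. Since $|s_t-s_\beta|\le2|t-\beta|$, Lemmas 2(3) and 1(3) give efficiency. ∎

### 5.4. Proof of Theorem 1

We need two more lemmas, both proved in Appendix A.

**Lemma 4.** *Let $t>1/2$, and let $h$ be a bounded random variable with mean $u$, where $|u|\le u_t$. Then $\mathbb E[(h-u)^2+\psi_t(h)]\ge u^2$.*

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $J$. Put
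$$\tau_n=\operatorname{tr}J^2,\qquad\mu_n=\tau_n^{-1}\sum_k\lambda_k^2\,\delta_{\lambda_k}.$$
By (2), $\tau_n=2e_n/\Delta^2$ has order $n/\Delta$.

**Lemma 5.** *If $\mu_n\to\mu$ weakly and $\mu(\{0\})>0$, then $R(0,t)=0$ for every $t>0$.*

**Proof of part (1).** Theorem 2 covers $\mathcal K_1$. Let $G_n\in\mathcal K_2$ have $N$ non-isolated vertices, with $N/n\to\sigma$, and restrict attention to those vertices.

There $J1=1$, and the other eigenvalues lie in $[-1,0]$. Let $u$ be the average spin, which is also the average local field. Since $z\le-z^2$ on $[-1,0]$,
$$H(x)\le Nu^2-\sum_i(m_i-u)^2. \tag{5}$$
Consequently $F(\beta)=\sigma\max\varphi_\beta$. The upper bound follows from $H\le Nu^2$, and the lower bound from the Gibbs variational principle with i.i.d. spins. So $\beta^*=1/2$ and $\ell(\beta_0,\beta)=\sigma\varphi_{\beta_0}(u_\beta)$.

By (5) and Lemma 4, $S_t>0$ forces $|u|>u_t$. For $t>\beta_0>1/2$, the function $\varphi_{\beta_0}$ decreases on $[u_t,1]$. Hence $R(\beta_0,t)\le\sigma\varphi_{\beta_0}(u_t)$, and Lemma 1(3) applies.

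**Proof of part (2).** By Theorem 2 we may assume that $\Delta_n\to\infty$. We may also assume that $\mu_n\to\mu$ and $\Delta_n/n\to\delta_0\geq 0$.

Since $I(u)>u^2/2$ for $u\ne0$, we have $\Phi_{\beta^*}(f)<0$ for every nonzero $f\in\mathcal F$. Letting $\beta_0\downarrow\beta^*$ in Lemma 1(2), and using Lemma 2(1), gives
$$R(0,t)\le R(\beta^*,t)\le\ell(\beta^*,\beta)<0\qquad(\beta\in\mathcal D,\ t>\beta). \tag{6}$$
In particular, $\mu(\{0\})=0$ by Lemma 5.

*Step 1: for either limit operator, $\langle v,Tv\rangle$ is not positive definite on any two-dimensional subspace.*

Suppose that the spectrum of $T$ contains some $z\in(0,\lambda)$. Choose $t>\beta^*$ with $2tz<1$. By the spectral theorem, some bounded $v$ has $\langle v,(T-2tT^2)v\rangle>0$. Since $\psi_t(h)\le2th^2$, we get $s_t(\varepsilon v)>0$. Lemma 2(2), with $\varepsilon\to0$, gives $R(0,t)=0$. This contradicts (6).

So $\lambda$ is an eigenvalue and is the only positive point of the spectrum. Suppose that it is not simple. Then it has an eigenfunction $v$ with $\int v=0$. By the Rayleigh principle, $|v|$ is also an eigenfunction, and hence so are $v_+$ and $v_-$.

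Let $U=\{v>0\}$. Since $Tv_+$ vanishes off $U$, positivity shows that $T1_U$ does too. Hence $T$ preserves $L^2(U)$ and $L^2(U^c)$, and has norm $\lambda$ on each.

Fix $\gamma\in\mathcal D$, and split a maximizer of $\Phi_\gamma$ as $f_1+f_2$ over $U$ and $U^c$. The functional splits in the same way. Both pieces are nonzero because $2\gamma\lambda>1$.

As $f_1=\tanh(2\gamma Tf_1)$, we have $s_t(f_1)>0$ for all $t<\gamma$. Apply Lemma 2(2) and (6), with $\beta<t<\gamma$ and $\beta\uparrow\gamma$ in $\mathcal D$. This gives
$$\Phi_{\beta^*}(f_1)\le\ell(\beta^*,\gamma)=\Phi_{\beta^*}(f_1)+\Phi_{\beta^*}(f_2).$$
But $\Phi_{\beta^*}(f_2)<0$. So $\lambda$ is simple, which completes Step 1.

*Step 2: the graphs are dense.*

We have $\int z\,d\mu_n=\operatorname{tr}J^3/\tau_n\ge0$, and $\mu$ has no atom at 0. So $\mu((a,1])>0$ for some $a>0$. Let $\Pi$ be the spectral projection of $J$ for $(a,1]$, and let $k$ be its rank. Then
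$$k\ge\tau_n\mu_n((a,1])=\Omega(n/\Delta),\qquad\Pi_{ii}\le\frac{(J^2)_{ii}}{a^2}\le\frac1{a^2\Delta}.$$

Suppose that $\delta_0=0$, so that $k\to\infty$. Take independent standard Gaussian vectors $g_1,g_2$, and put $v_j=\sqrt{n/k}\,\Pi g_j$. Their coordinates have bounded variances, and $n^{-1}v_j^\top v_l\to\mathbf 1\{j=l\}$ in probability.

We can therefore choose realizations for which $n^{-1}\sum_iv_j(i)^4$ is bounded and
$$(n^{-1}v_j^\top Jv_l)_{j,l}\succeq(a-o(1))\mathrm{Id}.$$
Truncating the coordinates at a large fixed level leaves this matrix at least $(a/2)\mathrm{Id}$. The ultralimits of the truncated vectors contradict Step 1. Hence $\delta_0>0$.

*Step 3: the limit is complete multipartite.*

Pass to a graphon limit $W$, which is nonzero by (2). The eigenvalues of $A/n$ converge to those of $W$ [15, Theorem 11.54]. The squares of the latter sum to $\int W^2$, whereas $\operatorname{tr}(A/n)^2\to\int W$. Therefore
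$$0=\mu(\{0\})\ge1-\frac{\int W^2}{\int W},$$
and $W$ takes only the values 0 and 1.

Sample independent uniform points $y_1,\dots,y_k$. Almost surely, every $(y_i,y_j)$ with $i\ne j$ is a Lebesgue point of $W$. Form the $k\times k$ matrix of averages of $W$ over products of short intervals about these points.

By Step 1, this matrix has at most one positive eigenvalue. Its diagonal is nonnegative, so the same is true after deleting the diagonal. Shrinking the intervals shows that the sampled graph, with adjacency entries $W(y_i,y_j)$, has at most one positive eigenvalue. By Smith's theorem [21], any such graph is complete multipartite apart from isolated vertices.

The sampled graphs converge to $W$. Order their parts by size and take limits. We may thus take $W$ to equal 1 on $\Omega_+^2$, except on disjoint squares $V_j^2$ where it vanishes, with $|\Omega_+|>|V_1|\ge|V_2|\ge\dots\ge0$.

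*Step 4: the parts are equal.*

This graphon is connected, so it is neutral by Theorem 3. If $|V_1|=0$, it is the graphon of a clique. Otherwise let $V$ be the union of the parts of measure $|V_1|$, and let $V'=\Omega_+\setminus V$.

The degree is constant on $V$ and strictly larger on $V'$. In particular, $1_{V'}$ is a function of $d$. But $\int_{V'}W(x,y)\,dy$ equals $|V'|$ on $V$ and is at most $|V'|$ on $V'$. It can be a multiple of $d$ only if $|V'|=0$.

So $W$ is a clique or has finitely many equal parts. Convergence in cut norm to a $\{0,1\}$-valued step function implies convergence in $L^1$. Hence $G_n$ is within $o(n^2)=o(e_n)$ edges of $\mathcal K_2$. ∎

### 5.5. Proof of Theorem 4

With high probability $\Delta\sim n\alpha_n$, and by [14, Theorem 5.2],
$$\|A-\alpha_n11^\top\|=O(\sqrt{n\alpha_n}). \tag{7}$$
Hence, uniformly in $x$,
$$H/n=\bar x^2+o_P(1),\qquad S_t/n=\bar x(\bar x-\tanh2t\bar x)+o_P(1).$$
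The first relation and Lemma 1 give $c_{\rm ML}$. The leading term in the second is negative for $0<|\bar x|<u_t$ and positive for $|\bar x|>u_t$. It does not determine the sign near $\bar x=0$. That region is covered by the next lemma, proved in Appendix C.

**Lemma 6.** *For $t>1/2$ and every sufficiently small $\eta>0$,*
$$n^{-1}\log\mathbb P_0(S_t>0,\ |\bar X|\le\eta)\le-\kappa(\nu)+o_P(1).$$
*If $\nu>1$, the left side converges in probability to $-\kappa(\nu)$.*

Let $t>\beta_0$. By Cramér's theorem, the region $|\bar x|>\eta$ contributes the exponent $\varphi_{\beta_0}(u_t)$ to $R_n$. On its complement, $|H|/n\le\eta^2+o_P(1)$. Letting $\eta\to0$ gives
$$R_n(\beta_0,t)\xrightarrow{P}\max\{\varphi_{\beta_0}(u_t),-\kappa(\nu)\}.$$
For $\nu\le1$, the upper bound in Lemma 6 suffices, because $\varphi_{\beta_0}(u_t)>\beta_0-\log2>-\frac12\log2$.

The limit is continuous in $t$. Consistency and the bounds (8) in Appendix A now give $c_{\rm MPL}$.

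The final assertions follow because $\varphi_{\beta_0}(u_\beta)$ decreases strictly to $\beta_0-\log2$ as $\beta\to\infty$, and $\kappa$ decreases strictly on $[1,\infty]$. ∎

## 6. Discussion

Full efficiency in the Curie–Weiss model depends on more than its mean-field limit. Deleting $0.72n$ random edges from $K_n$ destroys it, although the limiting graphon, the free energy and the ML slope are unchanged.

We do not know whether the exceptional set in Theorem 3(2) can be taken to be empty. It would also be interesting to find the analogue of Theorem 2 for hypergraphs. The flipping argument extends to them, but the Fourier classification would have to be redone.

## Appendix A. Proofs of Technical Lemmas

### A.1. Proof of Lemma 1

Chernoff's bound gives $H/n\to F'(\beta)$, and $F'(\beta)>0$ by convexity.

Write $S_\beta=\sum_im_i\xi_i$, where $\xi_i=X_i-\tanh(2\beta m_i)$ has mean zero given the other spins. Let $S^{(i)}$ be $S_\beta$ with $X_i$ set to 1. The row sums of $J$ are at most 1, so $|S_\beta-S^{(i)}|\le C$. As in [5],
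$$\mathbb E_\beta S_\beta^2=\sum_i\mathbb E_\beta[m_i\xi_i(S_\beta-S^{(i)})]=O(n).$$
Also $-\partial_tS_t\ge2\operatorname{sech}^2(2t)H^2/n$. Consistency follows.

The optimality argument is that of Bahadur and Raghavachari [1, 19]. Put $r_n=(d\mathbb P_\beta/d\mathbb P_{\beta_0})(X)$. Then $n^{-1}\log r_n\to k:=F(\beta_0)-\ell(\beta_0,\beta)$. Every $p$-value satisfies $\mathbb P_{\beta_0}(L_n\le u)\le u$, so
$$\mathbb P_\beta(L_n\le e^{-n(k+2\varepsilon)})\le e^{-n\varepsilon}+o(1).$$
The ML estimator, taken in $[-\infty,\infty]$, increases strictly with $H$. Its $p$-value is therefore at most $1/r_n$. This proves (1).

For $t_-<\beta<t_+$, consistency shows that with high probability the MPL $p$-value satisfies
$$e^{nR_n(\beta_0,t_+)}\le Z_n(\beta_0)L_n\le e^{nR_n(\beta_0,t_-)}. \tag{8}$$
Together with the lower bound on $p$-values just proved, this gives (2) and (3). ∎

### A.2. Proof of Lemma 2

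For the graphon limit, identify $x$ with a step function on $[0,1]$. Cut norm convergence gives $H/n=\langle x,Tx\rangle+o(1)$ and $S_t/n=s_t(x)+o(1)$, uniformly in $x$. Both functionals are weakly continuous on the weakly compact set $\mathcal F$.

Under $\mathbb P_0$, the step function satisfies a large deviation principle in the weak topology with rate $\int I(f)$. This is Mogulskii's theorem [9, Theorem 5.1.2], applied to its primitive. Its lower bound gives (2). Varadhan's lemma gives the formula for $F$, and also (3), since $\mathbf 1\{S_t>0\}\le e^{\Lambda S_t}$.

For the ultraproduct we use [2, Theorem 1.1]. It shows that bounded row sums and $\operatorname{tr}J^2=o(n)$ imply
$$\log Z_n(\beta)=\max_{f\in[-1,1]^n}\Big\{\beta f^\top Jf-\sum_iI(f_i)\Big\}+o(n).$$
Taking ultralimits gives the formula for $F$, with the maximum attained.

To prove (2), write $f=[f_n]$ with $|f_n|\le1$. Let $\mathbb Q$ be the product law with mean $f_n$. Then $\mathbb E_{\mathbb Q}\|J(X-f_n)\|^2\le\operatorname{tr}J^2=o(n)$. So along a suitable subsequence,
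$$H/n\to\langle f,Tf\rangle,\qquad S_t/n\to s_t(f)$$
in $\mathbb Q$-probability, while $D(\mathbb Q\|\mathbb P_0)/n\to\int I(f)$. Now apply (3) of Section 5.1.

The remaining claims have the same proof for both operators. The value of $\beta^*$ follows from $I(u)\ge u^2/2$ and $I(u)\sim u^2/2$ at 0, by testing small multiples of bounded functions.

Let $f$ be a maximizer and put $g=\tanh(2\beta Tf)$. Moving from $f$ towards $g$, convexity of $I$ gives
$$\int[2\beta gTf-I(g)]\le\int[2\beta fTf-I(f)].$$
Since $g$ is the unique pointwise maximizer of $u\mapsto2\beta uTf-I(u)$, we have $f=g$.

Finally, $t\mapsto\Phi_t(f)$ is an affine minorant of $F$ that touches it at $\beta$. For $\beta\in\mathcal D$, it must be the tangent line $\ell(\cdot,\beta)$. ∎

### A.3. Proof of Lemma 4

By symmetry we may assume that $u>0$, the case $u=0$ being trivial. Since $\psi_t$ increases with $t$, we may also assume that $\tanh(bu)=u$, where $b=2t$. Write $\psi=\psi_t$. It suffices to prove
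$$(h-u)^2+\psi(h)\ge u^2+\psi'(u)(h-u)\qquad(h\in\mathbb R).$$

For $h\le u/2$, the right side is at most $uh$, because $\psi'(u)\ge u$. This settles $h\le0$. For $0\le h\le u/2$, we have $\psi(h)\ge h^2$ and
$$(h-u)^2+h^2-uh=(u-h)(u-2h)\ge0.$$

For $h\ge u/2$, put $\theta=bh$. Then $b=bu/\tanh(bu)\le2\theta/\tanh2\theta\le2\theta/\tanh\theta$. Since $\cosh\theta\ge\sqrt2\,\theta$,
$$\psi''(h)=2b\operatorname{sech}^2\theta\,(1-\theta\tanh\theta)\ge-4\theta^2\operatorname{sech}^2\theta\ge-2.$$
So the left side is convex on $[u/2,\infty)$, and the right side is its tangent at $u$. ∎

### A.4. Proof of Lemma 5

We use Gaussian sign rounding [12]. Related semidefinite methods are applied to graph discrepancy in [20].

Choose $\varepsilon_n\to0$ with $\mu_n([-\varepsilon_n,\varepsilon_n])\to\mu(\{0\})$. Let $B$ be the part of $J$ with eigenvalues in this interval, and let $B^\circ$ be $B$ with its diagonal deleted. Then $|B_{ij}|\le\varepsilon_n$ and $\|B^\circ\|\le2\varepsilon_n$.

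Fix $s>0$, and let $\mathbb Q$ be the law of the signs of an $N(0,\mathrm{Id}+sB^\circ)$ vector. For $i\ne j$,
$$\mathbb E_{\mathbb Q}X_iX_j=\tfrac2\pi\arcsin(sB_{ij})=\tfrac{2s}\pi B_{ij}(1+o(1)),$$
uniformly. The error matrix therefore has Frobenius norm $o(\sqrt{\tau_n})$.

Put $M=J-2tJ^2$, so that $S_t(x)\ge x^\top Mx$. We have $\|M\|_F=O(\sqrt{\tau_n})$ and $\operatorname{tr}M=-2t\tau_n$. Also
$$\operatorname{tr}(MB^\circ)=\operatorname{tr}B^2-2t\operatorname{tr}B^3+2t\sum_i(J^2)_{ii}B_{ii}=(\mu(\{0\})+o(1))\tau_n.$$
Therefore
$$\mathbb E_{\mathbb Q}S_t\ge\big(\tfrac{2s}\pi\mu(\{0\})-2t+o(1)\big)\tau_n.$$
For large fixed $s$, this is bounded below by a positive constant. Since $S_t\le n$, we get $\mathbb Q(S_t>0)=\Omega(1/n)$.

The density of $N(0,\mathrm{Id}+sB^\circ)$ with respect to $N(0,\mathrm{Id})$ has second moment
$$\det(\mathrm{Id}-s^2(B^\circ)^2)^{-1/2}=e^{o(n)}.$$
By Cauchy–Schwarz, $\mathbb P_0(S_t>0)\ge e^{-o(n)}$. ∎

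## Appendix B. Technical Results for Dense Graphs

We prove the four parts of Lemma 3.

**(1)** The absolute value of a maximizer is again a maximizer, so a nonzero solution $f\ge0$ exists. Any such solution vanishes off $\Omega_+$. It is positive on $\Omega_+$ by connectedness, because $W$ vanishes between $\{f=0\}$ and $\{f>0\}$.

On $\Omega_+^2$ we have $2|g(x)g(y)|\le g(x)^2f(y)/f(x)+g(y)^2f(x)/f(y)$. Hence
$$2\beta\langle|g|,T|g|\rangle\le\int_{\Omega_+}g^2\,\frac{\tanh^{-1}f}{f}, \tag{9}$$
with equality at $g=f$.

The function $u\mapsto u^2\tanh^{-1}(f)/(2f)-I(u)$ is maximal exactly at $u=\pm f$. So $f$ maximizes $\Phi_\beta$, and every maximizer $g$ has $|g|=f$. This proves uniqueness. A maximizer also has $\langle g_+,Tg_-\rangle=0$, so it has constant sign by connectedness.

**(2)** Put $w=1-f^2$, which is bounded away from 0. The operator $K$ is similar to the compact self-adjoint operator $2\beta w^{1/2}Tw^{1/2}$. By (9) and the inequality $(1-f^2)\tanh^{-1}f<f$ on $\Omega_+$, every eigenvalue of the latter has modulus less than 1. By compactness, its norm is less than 1.

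**(3)** Suppose that $\Phi_\beta(g_k)\to F(\beta)$. A subsequence converges weakly to a maximizer $\pm f$, and $\int I(g_k)\to\int I(f)$ along it. Since $I''\ge1$, the convergence is strong in $L^2$.

It follows that $f_\beta$ is continuous in $L^2$. As $T:L^2\to L^\infty$ is bounded, $\theta_\beta$ is continuous in $L^\infty$, and $\mathrm{Id}-K$ is invertible on $L^\infty$. Now apply the analytic implicit function theorem to $\theta=2\beta T\tanh\theta$, and differentiate.

**(4)** If the claim fails, then after changing signs and passing to a subsequence there are $g_k\in\mathcal F$ with
$$\varepsilon_k=\|g_k-f\|_2\to0,\qquad F(\beta)-\Phi_\beta(g_k)=o(\varepsilon_k^2).$$
We may assume that $v_k=(g_k-f)/\varepsilon_k$ converges weakly to some $v$. Taylor's formula gives
$$\int q_kv_k^2=\beta\langle v_k,Tv_k\rangle+o(1),$$
where $q_k\ge1/2$ and $q_k\to1/(2w)$ in measure.

The right side tends to $\beta\langle v,Tv\rangle$, so $v\ne0$. Also $\min(q_k,1/(2w))^{1/2}v_k$ converges weakly to $v/\sqrt{2w}$. Weak lower semicontinuity gives $\int v^2/w\le2\beta\langle v,Tv\rangle$, contradicting (2). ∎

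## Appendix C. Technical Results for the Erdős–Rényi Ising Model

We prove Lemma 6. Write $\Sigma=\sum_ix_i$.

### C.1. The Case $\nu=\infty$

Only the lower bound needs proof. Here $\sigma_n^2=n\alpha_n(1-\alpha_n)\to\infty$.

Split $[n]$ into sets $U,V$ of size $n/2+O(1)$, with $|V|$ even. Choose $X_V$ uniformly among vectors with sum zero, and put $h_i=\sum_{j\in V}A_{ij}X_j$. Then choose the spins $X_i$, $i\in U$, independently with means $\varepsilon\operatorname{sgn}h_i$. Given the graph, this law $\mathbb Q$ satisfies $d\mathbb Q/d\mathbb P_0\le O(\sqrt n)e^{\varepsilon n}$.

Under the joint law of the graph and the spins, the pairs $(X_i,h_i)_{i\in U}$ are i.i.d. and symmetric. So $\Sigma=O_P(\sqrt n)$.

The central limit theorem gives $\mathbb E|h_i|=\Omega(\sigma_n)$. By Chebyshev's inequality, $\sum_{i\in U}X_ih_i\ge c\varepsilon n\sigma_n$ with high probability.

The edges inside $U$ and inside $V$ are independent of $X$. Given $X$, their contribution to $X^\top AX$ has mean $\alpha_n(\Sigma^2-n)$ and variance $O(n^2)$, so it is $O_P(n)$. By (7), $\|AX\|^2/\Delta=O_P(n)$. Hence with high probability
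$$\Delta S_t\ge X^\top AX-2t\|AX\|^2/\Delta\ge2c\varepsilon n\sigma_n-O_P(n)>0.$$
Thus $\mathbb Q(S_t>0,|\bar X|\le\eta)\to1$ in probability. The density bound gives an exponent of at least $-\varepsilon$, and $\varepsilon$ is arbitrary.

### C.2. The Case $\nu<\infty$

Let $Y(x)=-\sum x_ix_j$, summed over the non-edges $\{i,j\}$. With high probability, the complement of $G_n$ has maximum degree $O(\log n)$. So, uniformly in $x$ and $i$,
$$\Delta H=\Sigma^2-n+2Y,\qquad\Delta m_i=\Sigma+O(\log n). \tag{10}$$

We may replace the non-edges by $M=\lfloor\nu n/2\rfloor$ independent uniform pairs $(i_e,j_e)$. The two lists can be coupled to differ in $o_P(n)$ pairs, which changes $Y$ by $o_P(n)$ uniformly.

**Upper bound.** Since $2t>1$, for small $\eta$ there is $b>1$ with $\psi_t(h)\ge bh^2$ on $[-2\eta,2\eta]$. Also $b(\Sigma+r)^2\ge\Sigma^2-Cr^2$ for all $r$. So for $|\bar x|\le\eta$, (10) gives
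$$\Delta\sum_i\psi_t(m_i)\ge\Sigma^2-O(\log^2n).$$
Hence $S_t>0$ forces $Y\ge n/2-o_P(n)$.

For fixed $x$ and $\gamma\ge0$, averaging over the pairs gives
$$\mathbb Ee^{\gamma Y(x)}=(\cosh\gamma-\bar x^2\sinh\gamma)^M\le\cosh^M\gamma.$$
By Markov's inequality, the exponent is at most
$$\inf_{\gamma\ge0}\big(\tfrac\nu2\log\cosh\gamma-\tfrac\gamma2\big)+o_P(1)\le-\kappa(\nu)+o_P(1).$$

**Lower bound for $\nu>1$.** Call $x$ *balanced* if $|\Sigma|\le1$. Balanced vectors have $\mathbb P_0$-probability of order $n^{-1/2}$. By (10), a balanced vector with $Y\ge(1/2+\varepsilon)n$ has $S_t>0$.

We count these vectors by the usual high-temperature computation for a dilute antiferromagnet (compare [7]), combining a second moment with concentration as in [11]. Let $\theta=\tanh\gamma\geq 0$ with $\nu\theta^2<1$. Let $\mathcal Z$ be the average of $\prod_e(1-\theta x_{i_e}x_{j_e})$ over balanced $x$. Then $\mathbb E\mathcal Z\to1$. For independent uniform balanced $x,y$,
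$$\mathbb E\mathcal Z^2\le\mathbb E_{x,y}\exp\{M\theta^2(x^\top y/n)^2\}\le O(\sqrt n)(1-\nu\theta^2)^{-1/2}.$$
The last step removes the conditioning on $y$ and uses $\mathbb E_0e^{a\Sigma^2/(2n)}\le(1-a)^{-1/2}$ for $0\le a<1$.

By the Paley–Zygmund inequality, $\mathcal Z\ge1/3$ with probability $\Omega(n^{-1/2})$. By Markov's inequality, $\mathcal Z\le3$ with probability at least $1/2$. Changing one pair changes $\log\mathcal Z$ by at most $2\gamma$. The bounded differences inequality therefore gives $\log\mathcal Z=o_P(n)$. Equivalently,
$$n^{-1}\log\mathbb E_0[e^{\gamma Y}\mid X\text{ balanced}]\xrightarrow{P}\tfrac\nu2\log\cosh\gamma.$$

The limit is differentiable, so under the tilted law $Y/n$ concentrates at $\nu\theta/2$. Undoing the tilt, every fixed neighbourhood of this value has probability at least $\exp\{-n\frac\nu2I(\theta)-o_P(n)\}$ among balanced vectors.

Since $\nu>1$, we may take $\theta\in(1/\nu,1/\sqrt\nu)$, for which $\nu\theta/2>1/2$. Letting $\theta\downarrow1/\nu$ gives the exponent $-\kappa(\nu)$. ∎
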